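# Uniform expansions of every order for the expected regret risk of regular parametric classification under inverse sampling, and optimal quotas

Claude

*Autonomous unpublished manuscript*

Consider $g\ge2$ populations $\Omega_1,\dots,\Omega_g$ with known positive prior probabilities $\pi=(\pi_1,\dots,\pi_g)$. In $\Omega_i$ the feature vector has density $p_i(x;\theta_i)$. Each population has its own unknown finite-dimensional parameter, and $\theta=(\theta_1,\dots,\theta_g)$ is the true value.

Assigning a member of $\Omega_i$ to $\Omega_j$ has a finite cost $C(i,j)$. Put $l(i,j)=\pi_iC(i,j)$. For a parameter value $\vartheta$, let $j(x,\vartheta)$ be the least $j$ minimising $\sum_il(i,j)p_i(x;\vartheta_i)$. The actual risk of this rule and its regret are
$$R_A(\vartheta)=\sum_i\int l(i,j(x,\vartheta))\,p_i(x;\theta_i)\,dx,\qquad \rho(\vartheta)=R_A(\vartheta)-R_A(\theta).$$
The function $\rho$ is bounded. It is nonnegative because $j(\cdot,\theta)$ is the Bayes rule.

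Training individuals are drawn independently from the mixture, and their labels and features are recorded. Let $M_i(t)$ count the members of $\Omega_i$ among the first $t$ draws. In double inverse sampling (DIS), $g=2$ and drawing ends as soon as $M_1(t)\ge k_1$ and $M_2(t)\ge k_2$.

We allow any nonempty *list* of quota vectors $k\in\mathbb Z_+^g$, and stop when one of them is filled. The list is identified with the union $K$ of the orthants $k+\mathbb R_+^g$, and
$$N=\min\{t:M(t)\in K\},\qquad M=M(N).$$
DIS is a list with one element. Mixture sampling of fixed size is the list of all $k$ with a given sum.

Let $\hat\theta$ consist of the maximum likelihood estimates (MLE), with a fixed value substituted for an estimate that does not exist. The expected regret risk is
$$ERR=E\rho(\hat\theta).$$
Its value under separate sampling (SS) with fixed sizes $m=(m_1,\dots,m_g)$ is denoted by $r(m)$.

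Our aim is to expand $ERR$ to any prescribed order, under smoothness and moment conditions of the corresponding order. The remainder is uniform over all lists. It is also uniform over all priors when the products $l(i,j)$ are held fixed, as they are for the balanced error rate. Thus arbitrarily rare populations are covered, provided that the effective sample size of each population grows. When every population contributes to the leading term, we also find the smallest second-order regret among stopping rules that use only the labels and take a fixed minimum number of individuals from each population. We attain it adaptively, and for fixed priors we determine the best quotas for DIS.

The starting point is the theorem of Dučinskas [1], which gives the leading term for two populations, fixed priors and a convergent ratio of quotas; see also [2]. For samples of fixed size, expansions were given by O'Neill [3] and Taniguchi [4]. Setoudehtazangi and McLachlan [5, 6] recently derived the leading term for several populations and optimised it over label acquisition designs.

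For random sample sizes, the closest results are the moment expansions of Aras and Woodroofe [7] and the expansions of Keener [8]. They concern a fixed step distribution and a linear or slowly perturbed linear boundary. Here the boundary has corners and the step distribution may degenerate. That a corner adds the mean of a Gaussian maximum to an expected sample size is known from [9]. Our proofs borrow the approximation of the MLE by a function of means [10], Poisson embedding [11], and the monotone case of optimal stopping [12].

We use the following notation. Let
$$\pi_*=\min_i\pi_i,\qquad n=\min\{t\in\mathbb R_+:t\pi\in K\},\qquad d_i=\pi_in,\qquad d=\pi_*n,$$
$$\varepsilon=d^{-1/2},\qquad \sigma_i=(\pi_*/\pi_i)^{1/2}\le1 .$$
Let $\zeta_1,\dots,\zeta_g$ be independent standard normal variables and put $\eta_i=\sigma_i\zeta_i$. With $\mathbf 1=(1,\dots,1)$, define
$$K'=\{x\in\mathbb R^g:(d_i(1+\varepsilon x_i))_{i\le g}\in K\},\qquad W=\min\{u:u\mathbf 1-\eta\in K'\}.$$
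The set $K'$ contains $\mathbb R_+^g$ and contains no point with all coordinates negative. Hence
$$\min_i\eta_i\le W\le\max_i\eta_i. \tag{1}$$
For a single quota vector,
$$n=\max_i\frac{k_i}{\pi_i},\qquad W=\max_i(\eta_i-b_i),\qquad b_i=\frac{1-k_i/d_i}{\varepsilon}, \tag{2}$$
and $d\ge k_0=\min_ik_i$.

We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\psi(y)=\varphi(y)-y\Phi(-y)$. The unit vectors are $e_i$, and $m^{-\alpha}=\prod_i m_i^{-\alpha_i}$.

Asymptotic statements refer to $d\to\infty$. Constants may depend on the densities, on $l$ and on the order of the expansion. They do not depend on $K$, nor on $\pi$ unless $\pi$ is said to be fixed. A quantity is *negligible* if it is $O(d^{-q})$ for every $q$.

For an integer $s\ge2$, the regularity conditions $R_s$ are as follows.

a) Each $\ln p_i(x;\cdot)$ is $s+1$ times continuously differentiable in a ball around $\theta_i$. The suprema over the ball of the absolute values of its derivatives of orders $1,\dots,s+1$ have all moments in $\Omega_i$. At $\theta_i$ the score has mean zero and nonsingular covariance matrix $I_i=-E_i\nabla^2\ln p_i$.

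b) The probability that the MLE from $m$ observations of $\Omega_i$ fails to exist, or lies outside a given neighbourhood of $\theta_i$, is $O(m^{-q})$ for every $q$.

c) As $h\to0$, $\rho(\theta+h)$ equals a polynomial in $h$ up to $O(|h|^{s+1})$.

Since $\rho\ge0=\rho(\theta)$, this polynomial starts with a quadratic form $\frac12h'Hh$. With $H_{ii}$ the block belonging to $\theta_i$, put
$$a_i=\operatorname{tr}(H_{ii}I_i^{-1}).$$
For a regular Bayes boundary these are the surface integrals of [1]; compare [5, Theorem 4.2].

Conditions a) and b) hold in regular minimal exponential families. Condition c) holds for every $s$, for example, for normal populations with a known common covariance matrix, affinely independent means and $l(i,j)=l_i1\{i\ne j\}$, $l_i>0$. There $R_A$ is a combination of orthant probabilities of nondegenerate normal vectors with smoothly varying parameters.

In the present notation the earlier result is the following.

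**THEOREM 1** ([1]). *Let $g=2$, let $\pi$ be fixed, and let the regularity conditions of [1] hold. Under SS,*
$$r(m)=\frac12\sum_i\frac{a_i}{m_i}+o\Big(\frac1{\min_i m_i}\Big). \tag{3}$$
*Under DIS with $k_0\to\infty$ and $k_2/k_1$ tending to a finite positive limit, $ERR=\frac12\sum_ia_i/d_i+o(k_0^{-1})$.*

Our main result is the next theorem.

**THEOREM 2.** *Under $R_s$ there are polynomials $P_j$, independent of $K$ and $\pi$, such that uniformly in $K$ and $\pi$*
$$ERR=\frac12\sum_i\frac{a_i}{d_i}\Big(1-\frac{EW}{\sqrt d}\Big)+\sum_{j=4}^s d^{-j/2}EP_j(\sigma,\zeta,W)+O(d^{-(s+1)/2}). \tag{4}$$
*If only (3) is assumed, for any $g$, then $ERR=\frac12\sum_ia_i/d_i+o(d^{-1})$ with the same uniformity.*

For DIS put
$$y=\frac{\pi_1k_2-\pi_2k_1}{\sqrt{n\pi_1\pi_2}}.$$
Then (2) gives $EW=(\sigma_1^2+\sigma_2^2)^{1/2}\psi(|y|)$. Under $R_3$, formula (4) becomes
$$ERR=\frac12\Big(\frac{a_1}{d_1}+\frac{a_2}{d_2}\Big)\Big(1-\frac{\psi(|y|)}{\sqrt{n\pi_1\pi_2}}\Big)+O(d^{-2}).$$
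So the remainder in Theorem 1 has exact order $k_0^{-3/2}$ when $y$ is bounded and $a_1+a_2>0$.

The proof rests on two lemmas. The first is a routine use of the method of [10].

**LEMMA 1.** *Under $R_s$ there is a function $F(m)=\sum_{1\le|\alpha|\le s/2}c_\alpha m^{-\alpha}$, with $c_{e_i}=a_i/2$, such that for all $m_i\ge1$*
$$|r(m)-F(m)|\le C_0\sum_im_i^{-(s+1)/2}.$$

*Proof.* Fix a population and drop its index. Let $Z$ list the derivatives of $\ln p$ at $\theta$ of orders $1,\dots,s$, together with the suprema in a) for order $s+1$, all centred. Let $\bar Z$ be its sample mean. Denote by $G(h,z)$ the Taylor polynomial, of degree $s-1$ in $h$, of the averaged score at $\theta+h$ when $\bar Z=z$.

We have $G(0,0)=0$ and $\partial_hG(0,0)=-I$. Thus $|G(h,z)-G(\tilde h,z)|\ge c|h-\tilde h|$ when $|h|,|\tilde h|,|z|\le\delta$ and $\delta$ is small. For $|z|\le\delta'$, with some $\delta'\le\delta$, the implicit function theorem gives a smooth root of $G(\cdot,z)$,
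$$\Psi(z)=I^{-1}z^{(1)}+O(|z|^2),\qquad|\Psi(z)|\le\delta,$$
where $z^{(1)}$ is the score part of $z$.

Suppose that $|\bar Z|\le\delta'$, that the MLE exists, and that $h=\hat\theta-\theta$ satisfies $|h|\le\delta$. The likelihood equation gives $|G(h,\bar Z)|\le C|h|^s$. Hence $|h-\Psi(\bar Z)|\le C'|h|^s\le|h|/2$ for small $\delta$, and so $h=\Psi(\bar Z)+O(|\bar Z|^s)$.

Substituting in c), we obtain a polynomial $P$, with terms of degrees $2,\dots,s$ only, such that
$$|\rho(\hat\theta)-P(\bar Z_1,\dots,\bar Z_g)|\le C\sum_i\big(|\bar Z_i|^{s+1}+1_{\mathcal E_i}\big). \tag{5}$$
Here $\mathcal E_i$ is the event in b) for the $\delta$-neighbourhood. If some $|\bar Z_i|>\delta'$ or some $\mathcal E_i$ occurs, (5) holds because $\rho$ is bounded.

The right side of (5) has expectation $O(\sum_i m_i^{-(s+1)/2})$. The $\bar Z_i$ are independent. A moment of order $j$ of $\bar Z_i$ is a polynomial in $1/m_i$ with no terms of degree below $j/2$. Therefore $EP$ is a polynomial in the $1/m_i$ without constant term. Its linear part comes from the quadratic part of $P$ and equals $\frac12\sum a_i/m_i$. Its terms of degree above $s/2$ go into the remainder. ∎

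Define $\Delta$ by $M_i=d_i(1+\varepsilon\Delta_i)$.

**LEMMA 2.** *For every polynomial $f$ there are polynomials $f_1,f_2,\dots$, depending only on $f$, such that for every $J\ge0$, uniformly in $K$ and $\pi$,*
$$Ef(\Delta)=Ef(W\mathbf 1-\eta)+\sum_{j=1}^J\varepsilon^jEf_j(\sigma,\zeta,W)+O(\varepsilon^{J+1}).$$
*In particular, all moments of $\Delta$ are uniformly bounded.*

*Proof.* Let the individuals arrive at the points of a Poisson process of rate one. The counts $\Pi_i$ are then independent Poisson processes with rates $\pi_i$, and $M$ is the point at which $\Pi$ enters $K$. For $u\ge-1/\varepsilon$ define $\Delta(u)$ by
$$\Pi_i(n(1+\varepsilon u))=d_i(1+\varepsilon\Delta_i(u)).$$
This process has generator
$$\mathcal Lf(x)=\sum_i\frac{f(x+\varepsilon\sigma_i^2e_i)-f(x)}{\varepsilon\sigma_i^2}.$$
The right side is a polynomial in $(x,\sigma,\varepsilon)$, equal to $\sum_i\partial_if(x)$ at $\varepsilon=0$.

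Apply Dynkin's formula at the entrance time to $K'$ and at time $0$, and subtract. This is legitimate because the entrance time and $N$ have all moments: they are bounded by the corresponding quantities for any one vector of the list. The process never leaves $K'$ after entering it. Hence, with $\chi(u,x)=1\{u>0\}-1\{x\in K'\}$,
$$Ef(\Delta)=Ef(\Delta(0))+\int_{-1/\varepsilon}^\infty E\big[\mathcal Lf(\Delta(u))\,\chi(u,\Delta(u))\big]\,du. \tag{6}$$

If $\chi\neq0$ and $u>0$, some count is below $d_i$. If $\chi\ne0$ and $u<0$, some count is at least $d_i$. As $d_i\varepsilon^2\ge1$, the Chernoff bound gives
$$P\{\chi(u,\Delta(u))\ne0\}\le g\exp\{-u^2/(2+2\varepsilon|u|)\}.$$
Every $L^q$ norm of $\Delta(u)$ is $O(1+|u|)$. By the Cauchy–Schwarz inequality, the range $|u|>\ln d$ contributes negligibly to (6).

Now let $|u|\le\ln d$ and write $\Delta_i(u)=u+\sigma_iz_i$. The variable $z_i$ lies on a lattice of step $\varepsilon_i=\varepsilon\sigma_i=d_i^{-1/2}$. Put $\lambda=1+\varepsilon u$. For $|z_i|\le\ln d$, Stirling's series gives the logarithm of the probability of the point $z_i$ as
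$$\ln(\varepsilon_i\varphi(0))-\frac12\ln(\lambda+\varepsilon_iz_i)-z_i^2\sum_{j\ge2}\frac{(-\varepsilon_iz_i)^{j-2}}{j(j-1)\lambda^{j-1}}-\frac{\varepsilon_i^2}{12(\lambda+\varepsilon_iz_i)}+\cdots .$$
The omitted terms are higher powers of $\varepsilon_i^2/(\lambda+\varepsilon_iz_i)$. No negative power of $\sigma_i$ occurs, and this is what makes the result uniform in $\pi$.

Let $v=\prod_i\varepsilon_i$. On expanding in $\varepsilon$, the product of $\mathcal Lf$ and the probability of the point $z$ becomes $vQ(z)+O(v\varepsilon^{J+1}\ln^Cd)$, where
$$Q(z)=\prod_i\varphi(z_i)\sum_{j=0}^J\varepsilon^jq_j(\sigma,z,u)$$
and the $q_j$ are polynomials.

Attach to $z$ the cell $\prod_i[z_i,z_i+\varepsilon_i)$. By Taylor's formula, averaging over the cell acts, to any finite order, as the operator $\prod_i(e^{\varepsilon_i\partial_i}-1)/(\varepsilon_i\partial_i)$. Let $\mathcal B$ be the reciprocal power series, truncated after $\varepsilon^J$. The derivatives of $Q$ of each fixed order are $O(\ln^Cd)$, so
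$$vQ(z)=\int_{\rm cell}\mathcal BQ+O(v\varepsilon^{J+1}\ln^Cd).$$
The function $\mathcal BQ$ is again the normal density times a polynomial, with the same leading term as $Q$.

Because the quotas are integers, **$\chi$ is constant on every cell**, whatever the shape of $K$. We may therefore multiply by $\chi$ and sum over the $O(v^{-1}\ln^gd)$ cells with $\max|z_i|\le\ln d$. The other cells contribute negligibly on both sides, by the Poisson and normal tail bounds. Substituting $z=-\zeta$, we find that the integrand of (6) equals
$$\sum_{j=0}^J\varepsilon^jE\big[\tilde q_j(\sigma,\zeta,u)\,(1\{u>0\}-1\{u\ge W\})\big]+O(\varepsilon^{J+1}\ln^Cd).$$
The polynomials $\tilde q_j$ depend only on $f$, and $\tilde q_0=\frac{\partial}{\partial u}f(u\mathbf 1-\eta)$.

Integrate over $|u|\le\ln d$. By (1), the integral of the sum may be extended to the whole line with negligible error. It then equals
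$$\sum_{j=0}^J\varepsilon^jE\int_0^W\tilde q_j(\sigma,\zeta,u)\,du .$$
Each inner integral is a polynomial in $(\sigma,\zeta,W)$. The term $j=0$ is $Ef(W\mathbf 1-\eta)-Ef(-\eta)$.

Finally, $\Delta_i(0)$ is centred and has cumulants $\sigma_i^2(\varepsilon\sigma_i^2)^{j-2}$, $j\ge2$. Hence $Ef(\Delta(0))$ is a polynomial in $(\sigma,\varepsilon)$, equal to $Ef(-\eta)$ at $\varepsilon=0$.

This proves the lemma with an extra power of $\ln d$ in the remainder. Using it with $J+1$ in place of $J$ removes that factor, since all coefficients are uniformly bounded by (1). ∎

*Proof of Theorem 2.* Stopping depends only on the labels, so $ERR=Er(M)$. By Lemma 2 the event $\max_i|\varepsilon\Delta_i|>1/2$ has negligible probability. It contributes negligibly to $Er(M)$ and to the moments of $\Delta$. On its complement, Lemma 1 gives $r(M)=F(M)+O(\varepsilon^{s+1})$, and
$$M^{-\alpha}=\varepsilon^{2|\alpha|}\prod_i\sigma_i^{2\alpha_i}(1+\varepsilon\Delta_i)^{-\alpha_i}.$$
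Taylor's formula now yields
$$ERR=\frac12\sum_i\frac{a_i}{d_i}(1-\varepsilon E\Delta_i)+\sum_{j=4}^s\varepsilon^jET_j(\sigma,\Delta)+O(\varepsilon^{s+1})$$
with fixed polynomials $T_j$. Apply Lemma 2 to each monomial in $\Delta$. The leading term of $E\Delta_i$ is $EW$, and $1/d_i=\varepsilon^2\sigma_i^2$, so (4) follows. The last assertion is obtained in the same way, with (3) in place of Lemma 1. ∎

We next compare designs having the same expected size $\nu=EN$. From now on assume that all $a_i>0$, and put
$$A=\frac12\sum_i\frac{a_i}{\pi_i},\qquad w_i=\frac{a_i}{2A\pi_i},\qquad B=\sum_{|\alpha|=2}c_\alpha\pi^{-\alpha}+A\sum_i\frac{w_i(1-w_i)}{\pi_i},$$
where $B$ is defined under $R_4$. Then $\sum w_i=1$, $A$ has exact order $1/\pi_*$, and $B=O(\pi_*^{-2})$.

**THEOREM 3.** *If $R_4$ holds and all $a_i>0$, then uniformly in $K$ and $\pi$*
$$ERR=\frac A\nu+\frac{B+AD}{\nu^2}+O(d^{-5/2}),\qquad D=\frac1{\pi_*}\operatorname{Var}\Big(W-\sum_iw_i\eta_i\Big). \tag{7}$$

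*Proof.* Put $\delta_i=M_i/(\pi_i\nu)-1$ and $\bar\delta=\sum w_i\delta_i$. Wald's identity gives $E\delta_i=0$, that is, $\nu=n(1+\varepsilon E\Delta_i)$. By Lemma 2 every $L^q$ norm of $\delta_i$ is $O(\varepsilon)$. Expanding $F$ around $\nu\pi$, as in the preceding proof, we get
$$Er(M)=\frac A\nu\Big(1+\sum_iw_iE\delta_i^2\Big)+\frac1{\nu^2}\sum_{|\alpha|=2}c_\alpha\pi^{-\alpha}+O(d^{-5/2}).$$
We have
$$\sum_iw_i\delta_i^2=\bar\delta^2+\sum_{i<j}w_iw_j(\delta_i-\delta_j)^2.$$
The walk $M_i(t)/\pi_i-M_j(t)/\pi_j$ is centred, with step variance $1/\pi_i+1/\pi_j$. By Wald's second identity, $E(\delta_i-\delta_j)^2=(1/\pi_i+1/\pi_j)/\nu$. Therefore
$$Er(M)=\frac A\nu+\frac B{\nu^2}+\frac A\nu E\bar\delta^2+O(d^{-5/2}). \tag{8}$$
Since $\bar\delta=(n\varepsilon/\nu)\sum w_i(\Delta_i-E\Delta_i)$, Lemma 2 gives $E\bar\delta^2=D/\nu+O(\varepsilon^3)$. ∎

Thus all lists are equivalent to first order. For fixed $\pi$, the number $D$ is asymptotically the number of observations wasted in comparison with a design having $D=0$. It is a deficiency in the sense of Hodges and Lehmann [13]. For mixture sampling of fixed size, (8) gives the deficiency $\sum_iw_i^2/\pi_i-1$.

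The next theorem shows that lists suffice for optimality to every order, and that $D=0$ is the right benchmark. A *label rule* is a stopping time $\tau$ of the label sequence, possibly randomised independently, with $E\tau<\infty$ and $\min_iM_i(\tau)\ge m_0$. The constant $m_0$ is chosen in the proof and does not depend on $\pi$.

**THEOREM 4.** *Let $R_s$ hold and all $a_i>0$. Let $d_0=\pi_*\nu_0\to\infty$ and $c=A/\nu_0^2$. The following statements hold uniformly in $\pi$.*

*(i) There is a list $K$ such that, for all label rules $\tau$,*
$$ERR(K)+cEN\le ERR(\tau)+cE\tau+Cd_0^{-(s+1)/2}.$$

*(ii) If $s\ge4$, every label rule with $E\tau\le\nu_0$ satisfies*
$$ERR(\tau)\ge\frac A{\nu_0}+\frac B{\nu_0^2}-Cd_0^{-5/2}.$$

*(iii) Let $s\ge4$. Let $\hat a_i$ be positive consistent estimates of the $a_i$, computed from the first $h=\lfloor d_0^{1/5}\rfloor$ feature vectors of each population, and let $\hat w_i$ be the corresponding weights. Stop as soon as*
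$$\min_iM_i(t)\ge h\quad\text{and}\quad\sum_i\hat w_iM_i(t)/\pi_i\ge\nu_0 .$$
*Then the expected size is $\nu=\nu_0(1+O(d_0^{-1}))$, and $ERR=A/\nu+B/\nu^2+o(d_0^{-2})$.*

*Proof.* (i) Put
$$U(m)=F(m)-C_0\sum_im_i^{-(s+1)/2},\qquad\Lambda(m)=\sum_i\pi_i\big(U(m+e_i)-U(m)\big),$$
and write $x_i=m_i/(\pi_i\nu_0)$. By Lemma 1, $U\le r$. Also
$$U(m+e_i)-U(m)=-\frac{a_i}{2m_i^2}\Big(1+O\big((\min_j m_j)^{-1/2}\big)\Big).$$
So $m_0$ can be chosen such that, whenever $\min m_i\ge m_0$,
$$\frac c2\sum_i\frac{w_i}{x_i^2}\le-\Lambda(m)\le2c\sum_i\frac{w_i}{x_i^2}. \tag{9}$$
For such $m$ we have $\Lambda+c<0$ if all $x_i\le1/2$, and $\Lambda+c>0$ if all $x_i\ge2$.

On the box $x\in[1/4,4]^g$, differentiation gives
$$m_j^2\,\partial_j\Lambda=\frac{\pi_ja_j}{m_j}\big(1+O(d_0^{-1/2})\big)+O\Big(\sum_i\frac{\pi_i}{m_i^2}\Big)=\frac1{\nu_0}\Big(\frac{a_j}{x_j}+O(d_0^{-1/2})\Big)>0.$$
Let $K$ be the list of integer points of the box at which $\Lambda+c\ge0$. By this monotonicity, an integer point of the box lies in $K$ exactly when $\Lambda+c\ge0$. By (9), $\nu_0/4\le n\le3\nu_0$.

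Let $\tau_0$ be the first time all counts reach $m_0$. Then $\tau_0\le\tau$, and $\tau_0\le N$ for large $d_0$. Let $\mathcal G$ be the event that $x\in[1/4,1/2]^g$ after $\lceil\nu_0/3\rceil$ draws and $x\in[2,4]^g$ after $\lfloor3\nu_0\rfloor$ draws. The Chernoff bound shows that $P(\mathcal G^c)$ is negligible. On $\mathcal G$ the path stays in the box between these two times. Consequently, on $\mathcal G$ and for every $t\ge\tau_0$, we have $\Lambda(M(t))+c<0$ exactly when $t<N$.

Optional stopping for a martingale with bounded increments gives
$$E[U(M(\tau))+c\tau]-E[U(M)+cN]=E\Big(\sum_{\tau_0\le t<\tau}-\sum_{\tau_0\le t<N}\Big)\big(\Lambda(M(t))+c\big).$$
The variable on the right is nonnegative on $\mathcal G$. Everywhere it is at least $-cN-\sum_{t\ge\tau_0}|\Lambda(M(t))|$.

This lower bound has bounded $L^2$ norm. For $cN$ this follows from Lemma 2. For the sum, (9) gives $|\Lambda(m)|\le C\sum\pi_i/m_i^2$. The time spent by $M_i(t)$ at each level is geometric, with $L^2$ norm at most $\sqrt2/\pi_i$, and the inverse squares of the levels are summable.

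By the Cauchy–Schwarz inequality, the expectation on the right is therefore at least minus a negligible quantity, uniformly in $\tau$. It remains to note that $ERR(\tau)\ge EU(M(\tau))$, while $ERR(K)\le EU(M)+O(d_0^{-(s+1)/2})$ because $M_i\ge d_0/4$.

(ii) The list in (i) has expected size $\nu$ of exact order $\nu_0$. By (i), Theorem 3 and $D\ge0$,
$$ERR(\tau)\ge\frac A\nu+\frac B{\nu^2}+c(\nu-\nu_0)-Cd_0^{-5/2}=\frac A{\nu_0}+\frac{A(\nu-\nu_0)^2}{\nu\nu_0^2}+\frac B{\nu^2}-Cd_0^{-5/2}.$$
Put $\omega=|\nu/\nu_0-1|$. The second term on the right is at least $c_1\omega^2/d_0$ with $c_1>0$. Replacing $B/\nu^2$ by $B/\nu_0^2$ costs at most $C\omega/d_0^2$. Since $c_1\omega^2/d_0-C\omega/d_0^2\ge-C'd_0^{-3}$, the claim follows.

(iii) The sequences of feature vectors from the several populations are independent of the labels. Given the pilot vectors, the rule is therefore a list, and Lemma 2 applies to it.

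Rounding the counts down changes $\sum\hat w_im_i/\pi_i$ by at most $1/\pi_*=n\varepsilon^2$. Hence $\nu_0\le n\le\nu_0+1/\pi_*$. For the same reason, $|W-\sum\hat w_i\eta_i|\le\varepsilon$ when $\max|\eta_i|\le1/(4\varepsilon)$, because the condition $\min m_i\ge h$ then holds throughout the range (1). By (1) and Lemma 2, conditionally on the pilot,
$$E\Delta_i=O(\varepsilon),\qquad E\Big(\sum_iw_i\Delta_i\Big)^2\le C(|\hat w-w|^2+\varepsilon).$$
The first relation gives the formula for $\nu$. Next, $E|\hat w-w|^2\to0$ uniformly in $\pi$, since $\hat a_i/a_i\to1$ in probability. The second relation therefore gives
$$E\bar\delta^2\le\nu^{-2}E\Big(\sum_iw_iM_i/\pi_i-\nu_0\Big)^2=o(d_0^{-1}).$$
The proof of (8) used only Wald's identities and the moment bounds on $\delta_i$, so it applies here. Thus $Er(M)=A/\nu+B/\nu^2+o(d_0^{-2})$.

The pilot is reused in the MLE, so we must still compare $ERR$ with $Er(M)$. Use (5) with $s=4$, and let $\xi_i$ be the sum of the $h$ pilot values of $Z_i$. Given the pilot and the labels,
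$$E|\bar Z_i|^5\le C\big(|\xi_i|^5M_i^{-5}+M_i^{-5/2}\big).$$
The probability of $\mathcal E_i$ is negligible: so is that of $M_i<d_0/2$, and b) can be summed over all larger sample sizes. Hence $ERR=EP(\bar Z)+O(d_0^{-5/2})$.

For fixed sizes $m_i\ge h$, consider a monomial of $P$ of degree $j\in\{2,3,4\}$. Its expectation given the pilot is a linear combination of terms $m^{-\beta}\xi^{\beta'}(m-h\mathbf 1)^{\beta''}$, with $|\beta|=j$, $|\beta'|+2|\beta''|\le j$ and $2\beta_i''\le\beta_i$. A term of degree one in the $1/m_i$ can arise only if $\beta'=0$. Therefore
$$E(P\mid\text{pilot})-EP=\sum_{2\le|\alpha|\le4}\gamma_\alpha m^{-\alpha},$$
where the $\gamma_\alpha$ are centred functions of the pilot with $L^2$ norm $O(h^2)$. By the Cauchy–Schwarz inequality and Lemma 2,
$$E\gamma_\alpha M^{-\alpha}=E\gamma_\alpha\big(M^{-\alpha}-(\nu_0\pi)^{-\alpha}\big)=O(h^2d_0^{-5/2})=o(d_0^{-2}).$$
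At fixed sizes $EP=r(m)+O(\sum m_i^{-5/2})$. Hence $ERR=Er(M)+o(d_0^{-2})$. ∎

If the $a_i$ are continuous functions of $\theta$, their plug-in estimates can be used in (iii).

We finish with the choice of $k_1,k_2$, which is proposed as an application at the end of [1]. By (7), for a given expected size it amounts to minimising $D$.

**THEOREM 5.** *Let $R_4$ hold, let all $a_i>0$, and fix $\pi$. For a single quota vector, regard $D$ as a function of $b\in[0,\infty]^g$ with $\min b_i=0$, according to (2). Its minimum is positive and is attained only at points with all $b_i$ finite. Hence quota vectors whose deficiency tends to this minimum satisfy $k_i=\pi_in-O(\sqrt n)$ for every $i$.*

*For DIS,*
$$D=\frac{\operatorname{Var}\{(\zeta_1-y)^+-w_1\zeta_1\}}{\pi_1\pi_2}. \tag{10}$$
*The deficiency tends to its minimum if and only if*
$$\pi_1k_2-\pi_2k_1=(y^*+o(1))\sqrt{n\pi_1\pi_2},$$
*where $y^*$ is the unique root of*
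$$\frac{\mu(y)}{\mu(-y)}=\frac{a_1\pi_2}{a_2\pi_1},\qquad\mu(y)=\frac{\psi(y)}{\Phi(-y)}.$$

*Proof.* By (1) and dominated convergence, $D$ is continuous on a compact set, so it has a minimum. The minimum is positive, because $X=W-\sum w_i\eta_i$, as a function of $\eta$, has almost everywhere a gradient of the form $e_j-w\ne0$.

Let $\mathcal J=\{j:b_j<\infty\}$ and suppose that $i\notin\mathcal J$. Put
$$\bar\eta=\frac{\sum_{\mathcal J}\pi_j\eta_j}{\sum_{\mathcal J}\pi_j},\qquad\xi_j=\eta_j-\bar\eta\quad(j\in\mathcal J),\qquad Y=\eta_i-\bar\eta,$$
$$\beta_0=\max_{\mathcal J}b_j,\qquad S=\max_{\mathcal J}(\xi_j-b_j)+\beta_0.$$
The vector $\xi$ is independent of $\bar\eta$ and the $\eta_j$ with $j\notin\mathcal J$. Since $\sum_{\mathcal J}\pi_j\xi_j=0$, we have $S\ge\max\xi_j\ge0$ and $|\xi|\le CS$.

As $W=\bar\eta+S-\beta_0$, the variable $X$ is a function of $\xi$ plus $\sum_{j\notin\mathcal J}w_j(\bar\eta-\eta_j)$. This last sum has negative covariance with $Y$. Gaussian regression gives
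$$X-EX=X_1-\kappa Y+X_2 .$$
Here $\kappa>0$, $X_1$ is a function of $\xi$ with $|X_1|\le C(1+S)$, and $X_2$ is centred and independent of $(\xi,Y)$.

Replace $b_i=\infty$ by $\beta_0+\beta$ with $\beta>0$. This adds $T=(Y-\beta-S)^+$ to $X$. It changes the variance of $X$ by at most
$$2CE[(1+S)T]-2\kappa E[YT]+ET^2 .$$
Clearly $E[YT]\ge\beta ET$. Also $E[ST]\le ES\,ET$, because $E(T\mid S)$ decreases in $S$. Finally $ET^2\le CET$, because the ratio $E[((Y-u)^+)^2]/E(Y-u)^+$ is bounded for $u\ge0$. The change is therefore at most $(C'-2\kappa\beta)ET$, which is negative for large $\beta$. So $b$ is not a minimiser. By compactness $b$ stays bounded along every minimising sequence, and (2) gives the statement about the $k_i$.

For $g=2$,
$$X+b_2=(\eta_1-\eta_2-b_1+b_2)^+-w_1(\eta_1-\eta_2).$$
The variable $\eta_1-\eta_2$ has variance $\pi_*/(\pi_1\pi_2)$, and $b_1-b_2$ is $y$ times its standard deviation. This gives (10).

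The numerator of (10) equals $\operatorname{Var}\{(\zeta_1-y)^+\}-2w_1\Phi(-y)+w_1^2$. Using $\varphi(y)=\Phi(y)\psi(y)+\Phi(-y)\psi(-y)$, its derivative is
$$2w_1\varphi(y)-2\Phi(y)\psi(y)=2\Phi(y)\Phi(-y)\{w_1\mu(-y)-w_2\mu(y)\}.$$
The function $\mu$ is the mean residual life of the normal law, and it decreases strictly from $\infty$ to $0$. So the derivative changes sign exactly once, from negative to positive, at $y^*$. ∎

For example, let $a_1/\pi_1=a_2/\pi_2$. Then $y^*=0$, and the best DIS wastes about $0.091/(\pi_1\pi_2)$ observations. Every limiting ratio $k_2/k_1$ other than $\pi_2/\pi_1$ wastes $0.25/(\pi_1\pi_2)$, while the rule of Theorem 4(iii) asymptotically wastes none. These optimality statements concern the maximum likelihood plug-in rule. Unknown priors and parameters shared between populations have not been treated.

**REFERENCES**

[1] K. Dučinskas, An asymptotic expansion of the expected regret risk of classification under double inverse sampling scheme, *Lietuvos matematikos rinkinys*, 37(I) (1997), 187–192.

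[2] K. Dučinskas, An asymptotic analysis of the regret risk in discriminant analysis under various training schemes, *Lithuanian Math. J.*, 37 (1997), 337–351.

[3] T. J. O'Neill, The general distribution of the error rate of a classification procedure with application to logistic regression discrimination, *J. Amer. Statist. Assoc.*, 75 (1980), 154–160.

[4] M. Taniguchi, Higher order asymptotic theory for discriminant analysis in exponential families of distributions, *J. Multivariate Anal.*, 48 (1994), 169–187.

[5] F. Setoudehtazangi and G. J. McLachlan, Informative label missingness in multiclass classification: information geometry and excess risk, arXiv:2608.30561 (2026).

[6] F. Setoudehtazangi and G. J. McLachlan, Classification-risk-optimal label acquisition, arXiv:2609.06873 (2026).

[7] G. Aras and M. Woodroofe, Asymptotic expansions for the moments of a randomly stopped average, *Ann. Statist.*, 21 (1993), 503–519.

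[8] R. Keener, Multivariate sequential analysis with linear boundaries, arXiv:math/0611678 (2006).

[9] V. P. Dragalin, A. G. Tartakovsky and V. V. Veeravalli, Multihypothesis sequential probability ratio tests, II: Accurate asymptotic expansions for the expected sample size, *IEEE Trans. Inform. Theory*, 46 (2000), 1366–1383.

[10] R. N. Bhattacharya and J. K. Ghosh, On the validity of the formal Edgeworth expansion, *Ann. Statist.*, 6 (1978), 434–451.

[11] L. Holst, On birthday, collectors', occupancy and other classical urn problems, *Internat. Statist. Rev.*, 54 (1986), 15–27.

[12] Y. S. Chow, H. Robbins and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*, Houghton Mifflin, Boston (1971).

[13] J. L. Hodges and E. L. Lehmann, Deficiency, *Ann. Math. Statist.*, 41 (1970), 783–801.

**Tolygūs bet kurios eilės laukiamo rizikos prieaugio skleidiniai ir optimalios inversinės imties kvotos**

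Reguliarioms parametrinėms populiacijoms, kurių parametrai atskiri, o apriorinės tikimybės žinomos, gauti bet kurios eilės laukiamo rizikos prieaugio skleidiniai. Jie tolygūs kvotų ir apriorinių tikimybių atžvilgiu, kai sandaugos $l(i,j)$ fiksuotos ir $d\to\infty$. Dviem populiacijoms, kai apriorinės tikimybės fiksuotos ir $a_1,a_2>0$, rastos antrosios eilės optimalios kvotos.
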